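\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\hb}[1]{\hat{\bar{#1}}}

\title{Exogenous input estimation with a near-optimal trade-off between accuracy and chattering using resetting boundary-layer observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A boundary layer gives up accuracy in order to reduce chattering. We determine how well this trade can be made in real time, from noisy measurements, when the size, smoothness and jumps of the exogenous input are all unknown. For globally Lipschitz triangular plants of uniform relative degree $r$ with a known noise bound $\delta$, we construct an observer of fixed order. It resets its output estimate when the residual reaches the edge of a layer, and its gain is inversely proportional to the time since the second-last reset. Let $p=1+1/r$ and $\eta\ge2\delta$. For every input $w\in\mathcal L_p$, the estimate minimizes $\int\|w-\psi\|^p\,dt+\eta^{1/r}\TV(\psi)$ over all signals $\psi$, up to a factor depending only on $r$ and two explicit additive terms. Here $\TV$ is total variation. The observer thus competes with an offline procedure that knows the input. With $p=2$ and a plant-dependent layer width, the result extends to bounded trajectories of locally Lipschitz, incrementally quadratic plants satisfying the usual sliding mode design conditions. For chains of integrators, no other exponent admits such a guarantee, and no differential equation observer with locally bounded right-hand side and output map achieves it. Two examples give explicit gains and compare noise rates.
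\end{abstract}

\section{Introduction}\label{sec:intro}
Actuator faults, load changes and attacks are \emph{exogenous inputs} that often appear abruptly. An estimate of such an input is useful for diagnosis or compensation only if it follows the jumps and does not chatter in response to measurement noise. These requirements conflict, and the width of a boundary layer or the length of a filter window is usually chosen as a compromise between them.

Sliding mode and high-gain methods for input reconstruction are developed in~\cite{Edwards,CorlessTu}. Chakrabarty, Buzzard, \.Zak, Zhu and Rundell~\cite{source} design boundary-layer sliding mode observers (BL-SMOs) for the incrementally quadratic nonlinearities of~\cite{Acikmese}, and recover the input by filtering the injection term with a two-sided window. They assume a bounded, piecewise uniformly continuous input with separated jumps, and no noise besides the modeled sensor disturbance. Their error bound is small only outside neighborhoods of the jumps. Observers with $\mathcal L_2$ performance for a related class are given in~\cite{CorlessChak}. Exact differentiators~\cite{Levant} have since reached optimal worst-case accuracy~\cite{SH1,SH2}, under a bound on a derivative that excludes jumps. Dynamic inversion~\cite{Osipov} reconstructs discontinuous inputs in real time, with convergence in $\mathcal L_2$ as the noise vanishes. To our knowledge, none of these methods is known to attain the best combination of error and chattering for each individual input.

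Offline, discontinuous signals are treated by total variation regularization~\cite{ROF} and taut strings~\cite{DaviesKovac}, and linear estimators are known to be suboptimal~\cite{DJ}. Baby and Wang~\cite{BabyWang} use a restart rule to forecast sequences of bounded variation at nearly the minimax rate under random noise. Adaptive windowing~\cite{GN,Janabi} selects the longest window that is consistent with the data. These methods store a record of past measurements. In online optimization, the sum of a loss and a movement cost can be minimized up to a constant factor~\cite{Bansal,Argue}, but the loss is revealed to the algorithm. In our problem the loss is hidden, because the input is seen only through the plant and the noise.

This paper makes four \textbf{contributions}. (i) For globally Lipschitz triangular plants with a known noise bound, we give a causal observer of fixed order whose combined error and chattering is optimal for every input, up to a constant factor and explicit additive terms (Theorem~\ref{thm:main}). No bound, modulus of continuity or dwell time is assumed for the input. (ii) We obtain the same guarantee, together with estimates of the state and the sensor disturbance, for bounded trajectories of locally Lipschitz plants that satisfy the design conditions of~\cite{source} (Theorem~\ref{thm:iqc}). (iii) For chains of integrators, we determine for which losses such a guarantee is possible, and the order of the best factor (Theorem~\ref{thm:converse}). (iv) For an integrator driven by a unit step at an unknown time, our $\mathcal L_2$ error under noise of size $\delta$ has the optimal order $\delta^{1/2}$. Linear filters and windowed BL-SMOs cannot improve on $\delta^{1/3}$, and the super-twisting differentiator cannot improve on $\delta^{1/4}$ (Proposition~\ref{prop:rates}).

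The observer is built from known components: high-gain injection~\cite{GHO}, the decaying gains of expanding-memory filters~\cite{Morrison}, gain switching on the size of the residual~\cite{Ahrens}, and resets~\cite{Prieur}. The new element is the rule that ties the gain to the \emph{second-last} reset. We prove that this rule allows at most two resets on any interval, not too long for the nonlinearity, on which a constant input explains the data. This holds whatever the state of the observer at the start of the interval.

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:prob} describes the plants and the observer and analyzes the resets. Section~\ref{sec:rec} contains the main results. Examples follow in Section~\ref{sec:ex} and conclusions in Section~\ref{sec:conc}. Two real-variable lemmas are proved in the Appendix.

\section{Notation}\label{sec:notation}
The Euclidean norm is $\|\cdot\|$, the length of an interval $I$ is $|I|$, and $X^\dagger$ is the Moore--Penrose inverse of $X$. A signal is \emph{c\`adl\`ag} if it is right-continuous and has left limits, written $\phi(t^-)$. The total variation $\TV_I(\psi)$ is the supremum of $\sum_i\|\psi(s_{i+1})-\psi(s_i)\|$ over finite increasing sequences in $I$. The letter $K$ denotes positive constants that may change from line to line. We set $1/0=\infty$.

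For $u\ge0$, let $u^*(t)=\sup_{h>0}h^{-1}\int_{t-h}^tu$. The Hardy--Littlewood inequality~\cite{HL} states that, for $p>1$,
\begin{equation}\label{eq:HL}
\int_\R(u^*)^p\le\Big(\frac{p}{p-1}\Big)^p\int_\R u^p .
\end{equation}

\section{Problem Statement and Proposed Solution}\label{sec:prob}
\subsection{Plant models and problem statement}
We study two classes of plants. The first is the \textbf{triangular plant} of relative degree $r\ge1$,
\begin{equation}\label{eq:tri}
\dot\xi_j=\xi_{j+1}+a_j(t,\xi_0,\dots,\xi_j)\quad(0\le j<r),\qquad \xi_r\triangleq w,\qquad \phi=\xi_0+v .
\end{equation}
All signals take values in $\R^m$. The \textbf{exogenous input} $w$ is locally integrable, $v$ is noise, and the measurement $\phi$ is c\`adl\`ag on $[0,\infty)$. Known controls are included in the time dependence of the $a_j$.

\begin{assumption}\label{ass:lip}
The $a_j$ are measurable in $t$, the functions $a_j(\cdot,0)$ are locally integrable, and for some $\lambda\ge0$,
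\[
\|a_j(t,\xi)-a_j(t,z)\|\le\sum_{i\le j}\lambda^{j+1-i}\|\xi_i-z_i\|\quad\text{for all }t,\xi,z .
\]
\end{assumption}
Every nonlinearity that is globally Lipschitz, uniformly in $t$, satisfies this inequality for some $\lambda$. The observer will not use the value of $\lambda$.

The second class is the \textbf{incrementally quadratic plant} of~\cite{source}, with measurement noise added:
\begin{equation}\label{eq:plant}
\dot x=Ax+B_ff(t,y_0,C_qx)+B_gg(t,y_0)+Gw_x,\qquad y_0=Cx+Dw_y,\qquad y=y_0+v .
\end{equation}
The state disturbance $w_x$ is locally square integrable, the sensor disturbance $w_y$ is measurable, and $v$ is c\`adl\`ag. The matrices $G$ and $D$ have full column rank. As in~\cite{source}, put
\[
\bar x=\begin{bmatrix}x\\w_y\end{bmatrix},\quad \bar E=\begin{bmatrix}I&0\end{bmatrix},\quad\bar A=\begin{bmatrix}A&0\end{bmatrix},\quad\bar C=\begin{bmatrix}C&D\end{bmatrix},
\]
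and choose $T_1,T_2$ with $T_1\bar E-T_2\bar C=I$.

\begin{assumption}\label{ass:bdd}
The functions $f,g$ are measurable in $t$, locally integrable in $t$ at the origin, and locally Lipschitz in their other arguments, uniformly in $t$. The trajectory $\bar x$ has a known bound.
\end{assumption}

\begin{assumption}\label{ass:lmi}
There is a symmetric incremental multiplier matrix $M$ for $f$. That is, the quadratic form of $M$ is nonnegative at every pair $(q_1-q_2,\,f(t,y,q_1)-f(t,y,q_2))$. There are also $P\succ0$, $L_1$, $L_2$, $F$ and $\alpha>0$ such that $G^\top T_1^\top P=F\bar C$ and, for all vectors $e,\Delta$,
\begin{equation}\label{eq:lmi}
2e^\top P\big[(T_1\bar A-L_1\bar C+\alpha I)e+T_1B_f\Delta\big]+
\begin{bmatrix}(C_q\bar E-L_2\bar C)e\\\Delta\end{bmatrix}^\top M\begin{bmatrix}(C_q\bar E-L_2\bar C)e\\\Delta\end{bmatrix}\le0 .
\end{equation}
\end{assumption}
Assumption~\ref{ass:lmi} consists of the design conditions of~\cite[Theorem 1]{source}, without the bound on $w_x$.

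\subsection{Objective and overview of the proposed solution}
Let $\eta>0$ and $p=1+1/r$. We measure the quality of a signal $\psi$ as an estimate of $w$ on an interval $I$ by
\begin{equation}\label{eq:J}
\J_I(\psi)\triangleq\int_I\|w-\psi\|^p\,dt+\eta^{1/r}\,\TV_I(\psi),\qquad \J_I^\star\triangleq\inf_\psi\J_I(\psi).
\end{equation}
The first term is the error and the second is the chattering. For $r=1$ this is the Rudin--Osher--Fatemi functional~\cite{ROF} of the true input. No estimator can have a cost below $\J_I^\star$, even if it is given $w$ in advance. Our \textbf{objective} is to come within a constant factor of $\J_I^\star$ using only past noisy measurements and a fixed number of states.

We first show that the observer below behaves, at every instant, as if its gain had been tuned to the longest past window on which a constant input explains the data. We then bound an integral of a negative power of this window length in terms of $\J^\star$. Finally, we reduce~\eqref{eq:plant} to~\eqref{eq:tri} with $r=1$.

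\subsection{Proposed resetting observer}
The observer has states $z_0,\dots,z_r\in\R^m$ and remembers the last two \textbf{exit times}. Set $z_{r+1}=0$, $a_r=0$ and $k_j=\binom{r+1}{j+1}$, and let $\kappa\ge3$. Start with any $t_{-1}<t_0=0$ and any $z_1(0),\dots,z_r(0)$. For $i\ge0$, define
\begin{subequations}\label{eq:obs}
\begin{align}
z_0(t_i)&=\phi(t_i),\\
\dot z_j&=z_{j+1}+a_j(t,z_0,\dots,z_j)+k_j\ell^{j+1}(\phi-z_0)&&\text{on }[t_i,t_{i+1}),\\
\ell(t)&=\kappa/(t-t_{i-1})&&\text{on }[t_i,t_{i+1}),\\
t_{i+1}&=\inf\{t>t_i:\|\phi(t)-z_0(t^-)\|\ge\kappa\eta\}.
\end{align}
\end{subequations}
The states $z_1,\dots,z_r$ are never reset. The input estimate is $\hat w\triangleq z_r$, which is locally absolutely continuous.

Between exits,~\eqref{eq:obs} is a globally Lipschitz Carath\'eodory equation. Since $\phi$ is right-continuous, $t_{i+1}>t_i$, and the infimum is attained when it is finite. The observer is therefore defined on $[0,t_\infty)$, where $t_\infty=\sup_it_i$, and the residual stays in the \textbf{boundary layer}
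\begin{equation}\label{eq:layer}
\|\phi(t)-z_0(t)\|<\kappa\eta .
\end{equation}
We show in Lemma~\ref{lem:two} that $t_\infty=\infty$. Until then, all intervals on which the observer is considered lie in $[0,t_\infty)$.

\subsection{Derivation of error dynamics}
\begin{definition}[Quiet interval]
A compact interval $I\subset[0,\infty)$ is \textbf{quiet} if $\lambda|I|\le1$ and the differential equations in~\eqref{eq:tri} have a solution $\xi^\circ$ on $I$, with a \emph{constant} input $\xi_r^\circ$, such that $\|\phi-\xi_0^\circ\|\le\eta$ on $I$. We call $\xi^\circ$ a \textbf{reference}.
\end{definition}
The reference need not be the true trajectory. On a quiet interval, put $e_j=\xi_j^\circ-z_j$ for $0\le j\le r$, $e_{r+1}=0$ and $\nu=\phi-\xi_0^\circ$. Between exits,
\begin{equation}\label{eq:err}
\dot e_j=e_{j+1}+\Delta_j-k_j\ell^{j+1}(e_0+\nu),\qquad\|\Delta_j\|\le\sum_{i\le j}\lambda^{j+1-i}\|e_i\| .
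\end{equation}
By~\eqref{eq:layer}, $\|e_0+\nu\|<\kappa\eta$ and $\|e_0\|\le2\kappa\eta$. After a reset, $\|e_0\|\le\eta$. We also use the \textbf{scaled error} $\varepsilon$, with components $\varepsilon_j=e_j/(\eta\ell^j)$.

The following variant of the Landau--Kolmogorov inequality is proved in the Appendix.

\begin{lemma}\label{lem:landau}
Let $e_0,\dots,e_r$ be absolutely continuous on a compact interval of length $b>0$, let $e_{r+1}=0$, and let $B,Y>0$. Suppose that $\|e_0\|\le Y$ and, almost everywhere,
\[
b^{j+1}\|\dot e_j-e_{j+1}\|\le B\Big(Y+\sum_{i\le j}b^i\|e_i\|\Big),\qquad0\le j\le r .
\]
Then $\|e_j\|\le KYb^{-j}$ on the interval, where $K$ depends only on $r$ and $B$.
\end{lemma}

\begin{lemma}\label{lem:basic}
Let Assumption~\ref{ass:lip} hold and let $I$ be quiet, with $|I|=h$.
\begin{enumerate}[(a)]
\item If an open interval of length $b$ in $I$ contains no exit and $\ell\le B/b$ on it, then $\|e_j\|\le K\kappa\eta b^{-j}$ on it. Here $K$ depends only on $r$ and $B$.
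\item There are $\kappa_0\ge2$, $K_0$ and $\alpha_0>0$, depending only on $r$, with the following property. If $\kappa\ge\kappa_0$, and $(s,s')\subset I$ contains no exit, and $\ell\ge\kappa_0\lambda$ on $(s,s')$, then
\[
\|\varepsilon(s'^-)\|\le K_0\exp\Big(-\alpha_0\int_s^{s'}\ell\Big)\|\varepsilon(s)\|+K_0 .
\]
\item If $[s,s']\subset I$, $\ell\le B/h$ on $[s,s')$, and $\|e_j(s)\|\le B\eta h^{-j}$ for $j\ge1$, then $\|e_j\|\le K\eta h^{-j}$ on $[s,s']$ for all $j$. Here exits are allowed, and $K$ depends only on $r$, $\kappa$ and $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $\lambda b\le1$, Lemma~\ref{lem:landau} applies to~\eqref{eq:err} with $Y=2\kappa\eta$ and a constant that is independent of $\kappa$.

(b) Between exits, $\dot\ell=-\ell^2/\kappa$. Hence
\[
\ell^{-1}\dot\varepsilon_j=(\varepsilon_{j+1}-k_j\varepsilon_0)+\Big(\frac j\kappa\varepsilon_j+\frac{\Delta_j}{\eta\ell^{j+1}}\Big)-k_j\frac\nu\eta .
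\]
The first bracket defines a matrix $A_0\otimes I_m$, where $A_0$ has characteristic polynomial $(s+1)^{r+1}$. The second bracket has norm at most $K\|\varepsilon\|/\kappa_0$, and the last term has norm at most $k_j$. Let $A_0^\top P_0+P_0A_0=-I$ and $\mathcal V=\varepsilon^\top(P_0\otimes I_m)\varepsilon$. For $\kappa_0$ large enough, $\dot{\mathcal V}\le\ell\,(-\tfrac12\|\varepsilon\|^2+K)$, with $K$ depending only on $r$. Integration gives the claim.

(c) The function $Z=\sum_{j\ge1}h^j\|e_j\|$ is absolutely continuous across exits. By~\eqref{eq:err}, $\lambda h\le1$ and $\|e_0\|\le2\kappa\eta$, it satisfies $\dot Z\le K(Z+\eta)/h$. Apply Gr\"onwall's inequality.
\end{proof}

\subsection{At most two exits from the boundary layer}
\begin{lemma}\label{lem:two}
There is $\kappa_*\ge3$, depending only on $r$, such that the following holds under Assumption~\ref{ass:lip} for $\kappa\ge\kappa_*$. Every quiet interval contains at most two of the times $t_0,t_1,\dots$, and $t_\infty=\infty$.
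\end{lemma}
\begin{proof}
Let $\kappa\ge\kappa_0$. All constants in this proof are independent of $\kappa$. Suppose that a quiet interval $I$ contains $t_{i-1}$ and $t_i$, where $i\ge1$. Put
\[
d=t_i-t_{i-1},\qquad\ell_-=\ell(t_i^-)=\frac{\kappa}{t_i-t_{i-2}},\qquad\theta=\ell_-d\le\kappa,\qquad s=t_i-\frac d2 .
\]
Then $\lambda d\le1$, and $\ell_-\le\ell\le2\ell_-$ on $[s,t_i)$. We claim that
\begin{equation}\label{eq:claim}
\|e_j(t_i)\|\le K\eta(\kappa/d)^j,\qquad1\le j\le r .
\end{equation}

If $\theta\le\kappa_0$, apply Lemma~\ref{lem:basic}(a) on $(s,t_i)$ with $B=\kappa_0$. It gives $\|e_j(t_i)\|\le K\kappa\eta d^{-j}$, which implies~\eqref{eq:claim}.

If $\theta>\kappa_0$, then $1/\ell_-\le d/2$. Lemma~\ref{lem:basic}(a) on $(s,s+1/\ell_-)$, with $B=2$, gives $\|\varepsilon(s)\|\le K\kappa$. Also $\ell\ge\kappa_0/d\ge\kappa_0\lambda$ on $(s,t_i)$, so Lemma~\ref{lem:basic}(b) gives, for $j\ge1$,
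\[
\|e_j(t_i)\|\le\eta(\theta/d)^j\big(K\kappa e^{-\alpha_0\theta/2}+K_0\big)\le K\eta(\kappa+\kappa^j)d^{-j}.
\]
We used that $\theta^je^{-\alpha_0\theta/2}$ is bounded and that $\theta\le\kappa$. This proves~\eqref{eq:claim}.

At $t_i$ the gain becomes $\kappa/d$, and the reset makes $\|e_0(t_i)\|\le\eta$. By~\eqref{eq:claim}, $\|\varepsilon(t_i)\|\le K$. Suppose that $t_{i+1}\in I$. On $(t_i,t_{i+1})$ we have $\ell\ge\kappa/|I|\ge\kappa_0\lambda$. Lemma~\ref{lem:basic}(b) then gives $\|\varepsilon(t_{i+1}^-)\|\le K_1$, with $K_1$ depending only on $r$. Therefore
\[
\kappa\eta\le\|\phi(t_{i+1})-z_0(t_{i+1}^-)\|\le(K_1+1)\eta .
\]
This is impossible for $\kappa\ge\kappa_*\triangleq\max\{3,\kappa_0,K_1+2\}$.

Suppose finally that $t_\infty<\infty$. Choose a solution with constant input and $\xi_0^\circ(t_\infty)=\phi(t_\infty^-)$. For a small $h>0$, it is a reference on $[t_\infty-h,t]$ for every $t<t_\infty$ close to $t_\infty$. These intervals contain arbitrarily many exits, a contradiction.
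\end{proof}

From now on we fix $\kappa=\kappa_*$. Any larger value works as well, with constants that depend on it.

\subsection{Pointwise bounds on the gain and the error}
\begin{theorem}\label{thm:window}
Let Assumption~\ref{ass:lip} hold. If $h>0$ and $[t-h,t]$ is quiet with reference $\xi^\circ$, then
\[
\ell(t)\le K/h,\qquad\|\xi_j^\circ(t)-z_j(t)\|\le K\eta h^{-j}\quad(0\le j\le r).
\]
The constant $K$ depends only on $r$. In particular, it does not depend on the data before $t-h$.
\end{theorem}
\begin{proof}
Let $t\in[t_i,t_{i+1})$. If $t_{i-1}\le t-h/2$, then $\ell(t)\le2\kappa/h$.

Otherwise, $t_{i-1}$ and $t_i$ lie in $(t-h/2,t]$, and Lemma~\ref{lem:two} gives $t_{i-2}<t-h$. Hence $\ell\le4\kappa/h$ on $[t-3h/4,t_i)$, and $(t-3h/4,t-h/2)$ contains no exit. Parts (a) and (c) of Lemma~\ref{lem:basic} give $\|e_j\|\le K\eta h^{-j}$ on $[t-h/2,t_i]$. By~\eqref{eq:err}, $\|\dot e_0\|\le K\eta/h$ on $(t_{i-1},t_i)$. On this interval $\|e_0\|$ rises from at most $\eta$ to at least $(\kappa-1)\eta\ge2\eta$. Thus $t_i-t_{i-1}\ge h/K$, and the bound on $\ell(t)$ follows.

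Applying this bound to the quiet intervals $[t-h,s]$ shows that $\ell\le K/h$ throughout $[t-h/2,t]$. By Lemma~\ref{lem:two}, that interval contains an open interval of length $h/6$ without exits. Parts (a) and (c) of Lemma~\ref{lem:basic} now give the error bounds at $t$.
\end{proof}

\section{Recovering the exogenous input with a near-optimal trade-off}\label{sec:rec}
\subsection{Triangular plants}
We need two lemmas. The first shows that an interval is quiet when the input is close to a constant in the mean. Put $c_*=e^{-r-1}/2$.

\begin{lemma}\label{lem:quiet}
Let Assumption~\ref{ass:lip} hold. Suppose that~\eqref{eq:tri} holds on $I=[t-h,t]\subset[0,\infty)$ with $\|v\|\le\eta/2$ and $\lambda h\le1$. If $w^\circ\in\R^m$ satisfies $h^{r-1}\int_I\|w-w^\circ\|\le c_*\eta$, then $I$ is quiet. The reference can be chosen with $\xi_r^\circ=w^\circ$ and $\xi_j^\circ(t)=\xi_j(t)$ for $j<r$.
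\end{lemma}
\begin{proof}
Let $\xi^\circ$ be the solution with this input and terminal state. The function $Z=\sum_{j<r}h^j\|\xi_j-\xi_j^\circ\|$ vanishes at $t$ and satisfies $|\dot Z|\le(r+1)Z/h+h^{r-1}\|w-w^\circ\|$. Gr\"onwall's inequality in reverse time gives $Z\le e^{r+1}c_*\eta=\eta/2$ on $I$.
\end{proof}

The second lemma controls the window length for an arbitrary measure, including the atoms produced by jumps. Its proof, in the Appendix, uses dyadic subdivision in the manner of~\cite{BS}.

\begin{lemma}\label{lem:measure}
Let $\mu$ be a finite positive Borel measure on $\R$, let $\sigma>0$, and define
\[
h_\mu(t)=\sup\{h>0:h^r\mu((t-h,t])\le\sigma\}\in(0,\infty].
\]
Then $\int_\R h_\mu(t)^{-r-1}\,dt\le2^{r+4}\mu(\R)/\sigma$.
\end{lemma}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:lip} hold, let $p=1+1/r$, and run~\eqref{eq:obs} on any c\`adl\`ag signal $\phi$. Suppose that~\eqref{eq:tri} holds on $[s,T]\subset[0,\infty)$ with $w\in\mathcal L_p$ and $\|v\|\le\eta/2$. Then, for $0<\tau<T-s$,
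\begin{equation}\label{eq:main}
\J_{[s+\tau,T]}(\hat w)\le K\,\J^\star_{[s,T]}+K\eta^p\big(\tau^{-r}+\lambda^{r+1}(T-s)\big),
\end{equation}
where $K$ depends only on $r$. Moreover, $\|\xi_0-z_0\|\le K\eta$ on $[s,T]$, and for $1\le j<r$ the right side of~\eqref{eq:main} also bounds $\eta^p\int_{s+\tau}^T(\|\xi_j-z_j\|/\eta)^{(r+1)/j}\,dt$.
\end{theorem}
\begin{proof}
Let $\psi$ have finite variation on $[s,T]$. We may take $\psi$ right-continuous, since this does not increase $\J_{[s,T]}(\psi)$. Let $\mu$ be its variation measure on $(s,T]$. Let $u=\|w-\psi\|$ on $[s,T]$, and $u=0$ elsewhere. With $\sigma=c_*\eta/2$, define
\[
h(t)=\min\big\{(\sigma/u^*(t))^{1/r},\ h_\mu(t),\ t-s,\ 1/\lambda\big\}.
\]
This number is finite, and it is positive for almost every $t\in(s,T]$. Fix such a $t$ and write $h=h(t)$. The map $b\mapsto\mu((t-b,t])$ is nondecreasing and left-continuous, so $h^r\mu((t-h,t])\le\sigma$. Therefore
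\[
h^{r-1}\int_{t-h}^t\|w(t')-\psi(t)\|\,dt'\le h^ru^*(t)+h^r\mu((t-h,t])\le c_*\eta .
\]
Apply Lemma~\ref{lem:quiet} with $w^\circ=\psi(t)$, and then Theorem~\ref{thm:window}. We obtain
\[
\|\hat w(t)-\psi(t)\|\le K\eta h^{-r},\qquad\ell(t)\le K/h,\qquad\|\xi_j(t)-z_j(t)\|\le K\eta h^{-j}\quad(j<r).
\]
By~\eqref{eq:obs} and~\eqref{eq:layer}, $\|\dot{\hat w}\|\le k_r\kappa\eta\ell^{r+1}$ almost everywhere. Since $rp=r+1$, it follows that
\begin{align*}
\|\hat w(t)-\psi(t)\|^p+\eta^{1/r}\|\dot{\hat w}(t)\|&\le K\eta^ph(t)^{-r-1}\\
&\le Ku^*(t)^p+K\eta^p\big(h_\mu(t)^{-r-1}+(t-s)^{-r-1}+\lambda^{r+1}\big).
\end{align*}
Integrate over $[s+\tau,T]$. By~\eqref{eq:HL}, the first term contributes at most $K\int_s^T\|w-\psi\|^p$. By Lemma~\ref{lem:measure}, the second contributes at most $K\eta^{1/r}\TV_{[s,T]}(\psi)$. The last two give the additive terms in~\eqref{eq:main}. Now use $\|w-\hat w\|^p\le2^{p-1}(\|w-\psi\|^p+\|\psi-\hat w\|^p)$ and take the infimum over $\psi$.

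The bound on $\xi_0-z_0$ follows from~\eqref{eq:layer}. The other state bounds follow from $(\|\xi_j-z_j\|/\eta)^{(r+1)/j}\le Kh^{-r-1}$ and the same integration.
\end{proof}

\begin{corollary}\label{cor:bv}
Under the hypotheses of Theorem~\ref{thm:main}, put $V=\TV_{[s,T]}(w)+\eta(\tau^{-r}+\lambda^{r+1}(T-s))$. Then
\[
\int_{s+\tau}^T\|w-\hat w\|^p\,dt\le K\eta^{1/r}V,\qquad\TV_{[s+\tau,T]}(\hat w)\le KV .
\]
Also, for every $t\in(s,T]$ and every $0<\beta\le\min\{t-s,1/\lambda\}$,
\begin{equation}\label{eq:pointwise}
\|w(t)-\hat w(t)\|\le K\Big(\eta\beta^{-r}+\sup_{t-\beta\le t'\le t}\|w(t')-w(t)\|\Big).
\end{equation}
\end{corollary}
\begin{proof}
For the first two bounds, take $\psi=w$. For~\eqref{eq:pointwise}, let $\Omega$ be the supremum, which we may assume finite. Apply Lemma~\ref{lem:quiet} and Theorem~\ref{thm:window} with $w^\circ=w(t)$ and $h=\min\{\beta,(c_*\eta/\Omega)^{1/r}\}$.
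\end{proof}

The integral bound includes the neighborhoods of all jumps, however closely they are spaced. The variation bound holds however fast the noise oscillates. The bound~\eqref{eq:pointwise} is a counterpart of the window estimate in~\cite[Theorem 3]{source}, valid for all admissible window lengths at once and without look-ahead.

\begin{remark}
For $\eta=2\delta$ and noise bound $\delta$, neither additive term in~\eqref{eq:main} can be removed in general, for any estimator. Take $m=1$. If $a_{r-1}=-\lambda^r\xi_0$ and the other $a_j$ vanish, the two solutions $\xi_0=\pm\delta$, $w=\pm\lambda^r\delta$ are compatible with $\phi=0$. Both have $\J^\star=0$, and on one of them the error integral is at least $\delta^p\lambda^{r+1}(T-s-\tau)$. If all $a_j$ vanish, the solutions $\xi_0=\pm\delta(t/2\tau)^r$ on $[0,2\tau]$ force an error integral of order $\delta^p\tau^{-r}$ in the same way.
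\end{remark}

Theorem~\ref{thm:main} assumes nothing about the size of the measurements before time $s$. For some plants this allows discontinuous sensor faults on \emph{every} measured channel.

\begin{corollary}\label{cor:sensor}
Let Assumption~\ref{ass:lip} hold with the $a_j$ independent of $\xi_0$. Let~\eqref{eq:tri} hold on $[0,T]$ with $\|w\|\le\rho$, where $\rho>0$. Suppose that $v$ is within $\eta/2$ of a right-continuous step function with $n$ jumps, of any sizes and at any times. Let $\hat w_\rho$ be the projection of $\hat w$ onto the ball of radius $\rho$. Then
\[
\int_0^T\|w-\hat w_\rho\|^p\,dt\le K\big(\J^\star_{[0,T]}+(n+1)\rho\eta^{1/r}+\eta^p\lambda^{r+1}T\big).
\]
\end{corollary}
\begin{proof}
On each interval where the step function is constant, absorb its value into $\xi_0$. Put $\tau=(\eta/\rho)^{1/r}$. The first $\tau$ time units of the interval contribute at most $(2\rho)^p\tau=2^p\rho\eta^{1/r}$. On the rest, if any, apply Theorem~\ref{thm:main} with the final time increasing to the end of the interval. Projection does not increase the error, and $\eta^p\tau^{-r}=\rho\eta^{1/r}$. The values of $\J^\star$ on these intervals sum to at most $\J^\star_{[0,T]}$.
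\end{proof}

\subsection{Incrementally quadratic plants}
We first remove $w_x$ from the state estimation problem by a projection, as in classical unknown input observers~\cite{Hautus}. Put
\[
\bar G=T_1G,\qquad N=\bar G(\bar G^\top P\bar G)^\dagger F,\qquad\Pi=I-N\bar C,\qquad H=N-\Pi T_2 .
\]
The first stage of the observer is
\begin{equation}\label{eq:stage1}
\begin{aligned}
\dot\zeta&=\Pi\big[T_1\big(\bar A\hb x+B_ff(t,y,\hat q)+B_gg(t,y)\big)+L_1(y-\bar C\hb x)\big],\qquad\zeta(0)=0,\\
\hb x&=\zeta+Hy,\qquad\hat x=\bar E\hb x,\qquad\hat q=C_q\hat x+L_2(y-\bar C\hb x).
\end{aligned}
\end{equation}
The second stage is~\eqref{eq:obs} with $r=1$, output $\hat w_x=z_1$, and
\begin{equation}\label{eq:stage2}
\phi=G^\dagger\hat x,\qquad a_0(t)=G^\dagger\big(A\hat x+B_ff(t,y,C_q\hat x)+B_gg(t,y)\big).
\end{equation}

\begin{theorem}\label{thm:iqc}
Let Assumptions~\ref{ass:bdd} and~\ref{ass:lmi} hold. There is a constant $c$, depending only on the plant, the design data and the bound on $\bar x$, with the following property. Let $\|v\|\le\delta$ with $0<\delta\le1$, let $s=\alpha^{-1}\ln(1/\delta)$, and choose $\eta\ge c\delta$. Then $\|\bar x(t)-\hb x(t)\|\le c\delta$ for $t\ge s$, and for $0<\tau<T-s$,
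\begin{multline*}
\int_{s+\tau}^T\|w_x-\hat w_x\|^2dt+\eta\,\TV_{[s+\tau,T]}(\hat w_x)\\
\le K\inf_\psi\Big\{\int_s^T\|w_x-\psi\|^2dt+\eta\,\TV_{[s,T]}(\psi)\Big\}+K\Big(\frac{\eta^2}\tau+c^2\delta^2(T-s)\Big),
\end{multline*}
where $K$ is an absolute constant.
\end{theorem}
\begin{proof}
In this proof $O(\cdot)$ has the dependence stated for $c$. Since $F\bar C=\bar G^\top P$, the matrix $N\bar C$ is the $P$-orthogonal projector onto the range of $\bar G$. Hence $\Pi\bar G=0$, $\Pi^2=\Pi$ and $P\Pi=\Pi^\top P$. From $\bar x=T_1x-T_2y_0$ we get $\bar x=\Pi\bar x+Ny_0=\Pi T_1x+Hy_0$.

Put $e=\Pi T_1x-\zeta$. Then $\Pi e=e$, so $e^\top P\Pi=e^\top P$, and
\[
\bar x-\hb x=e-Hv,\qquad y-\bar C\hb x=\bar Ce+(I-\bar CH)v .
\]
It follows that $q'\triangleq\hat q+(C_q\bar E-L_2\bar C)e$ satisfies $q'=C_qx+O(\delta)$. Let $\Delta=f(t,y,q')-f(t,y,\hat q)$. By Assumption~\ref{ass:bdd}, the differences $f(t,y_0,C_qx)-f(t,y,q')$ and $g(t,y_0)-g(t,y)$ are $O(\delta)$, whatever the size of $e$. Thus
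\[
\dot e=\Pi\big[(T_1\bar A-L_1\bar C)e+T_1B_f\Delta+O(\delta)\big].
\]
The multiplier term in~\eqref{eq:lmi} is nonnegative for this pair $(e,\Delta)$. Consequently
\[
\frac d{dt}(e^\top Pe)\le-2\alpha\,e^\top Pe+O(\delta)\|e\| .
\]
So~\eqref{eq:stage1} has a global solution with $e=O(\exp(-\alpha t)+\delta)$, and $\bar x-\hb x=O(\delta)$ for $t\ge s$.

Now set $\xi_0=G^\dagger x$. The signal $\phi=\xi_0-G^\dagger\bar E(e-Hv)$ is c\`adl\`ag, and $\phi-\xi_0=O(\delta)$ for $t\ge s$. Since $G^\dagger G=I$, Assumption~\ref{ass:bdd} gives
\[
\dot\xi_0=a_0(t)+w_x+\chi,\qquad\chi=O(\delta)\quad\text{for }t\ge s .
\]
For $c$ large enough, Theorem~\ref{thm:main} applies with $r=1$, $\lambda=0$ and $w=w_x+\chi$. Replacing $w$ by $w_x$ on either side of~\eqref{eq:main} costs at most a factor $2$ and an additive term $2\int_s^T\|\chi\|^2$ in the functional.
\end{proof}

\subsection{Limits of performance}
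We next show that the exponent in~\eqref{eq:J} is forced. Consider the scalar chain $\xi_0^{(r)}=w$, $\phi=\xi_0+v$, with $|v|\le\delta$ and $\delta>0$. For any $p\ge1$ and $\gamma>0$, put
\[
\J_I^{p,\gamma}(\psi)=\int_I|w-\psi|^p\,dt+\gamma\,\TV_I(\psi).
\]

\begin{definition}[Competitive estimator]
A map from signals $\phi$ to measurable signals $\hat w$, causal or not, is \textbf{$R$-competitive} if there is a constant $b_0$ such that
\[
\J^{p,\gamma}_{[1,T]}(\hat w)\le R\inf_\psi\J^{p,\gamma}_{[0,T]}(\psi)+b_0
\]
for all $T>1$, all initial states, all locally bounded inputs and all admissible noises. Let $R^\star$ be the infimum of the attainable $R$, with $\inf\emptyset=\infty$.
\end{definition}

\begin{theorem}\label{thm:converse}
For the scalar chain the following statements hold.
\begin{enumerate}[(i)]
\item If $p\ne1+1/r$, then $R^\star=\infty$.
\item If $p=1+1/r$, then $K^{-1}\max\{1,\delta^{1/r}/\gamma\}\le R^\star\le K\max\{1,\delta^{1/r}/\gamma\}$, where $K$ depends only on $r$. The observer~\eqref{eq:obs} with $\eta=\max\{2\delta,\gamma^r\}$ attains the upper bound.
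\item No causal estimator of the form $\dot z\in\mathcal F(t,z,\phi)$, $\hat w=\mathcal H(t,z,\phi)$, with $z$ finite-dimensional and $\mathcal F,\mathcal H$ locally bounded, is $R$-competitive for any finite $R$.
\end{enumerate}
\end{theorem}
\begin{proof}
Both trajectories $\xi_0=\pm\delta\sin\omega t$ are compatible with $\phi=0$. By convexity, for each $T$ one of them has $\int_1^T|w-\hat w|^p\ge\int_1^T|w|^p$. Compare with $\psi=0$ and with $\psi=w$, divide by $T$, and let $T\to\infty$. If $m_p$ is the mean of $|\sin|^p$, we obtain
\[
R\ge\max\big\{1,\ m_p\,\delta^{p-1}\omega^{rp-r-1}/\gamma\big\}\quad\text{for every }\omega>0 .
\]
This proves (i) and the lower bound in (ii). For the upper bound, note that $\J^{p,\gamma}\le\J\le(\eta^{1/r}/\gamma)\J^{p,\gamma}$, and apply Theorem~\ref{thm:main} with $s=0$, $\tau=1$ and $\lambda=0$.

For (iii) we may assume $p=1+1/r$. Take zero initial state, zero noise and $w=J\mathbf 1_{[1,\infty)}$. Fix $Y>0$ and put $T=1+(Y/J)^{1/r}$, so that $|\phi|\le Y$ on $[0,T]$. The state $z(1)$ does not depend on $J$, and $T\to1$ as $J\to\infty$. By local boundedness, $z$ and $\hat w$ are bounded on $[1,T]$, uniformly for large $J$. The cost of $\hat w$ is then at least $(J/2)^p(T-1)=2^{-p}Y^{1/r}J$, while $\psi=w$ costs $\gamma J$. Hence $R\ge2^{-p}Y^{1/r}/\gamma$ for every $Y$.
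\end{proof}

Part (iii) covers sliding mode observers of every order, with or without a boundary layer or gain adaptation, as long as their right-hand sides and output maps are locally bounded.

\section{Examples}\label{sec:ex}
Both examples are analytical. The first gives explicit gains for the case needed in Theorem~\ref{thm:iqc}. The second shows that existing methods lose a power of the noise level even on bounded inputs with one jump.

\subsection{Example 1}
Let $r=1$ and $\lambda=0$. With $\beta(t)=t-t_{i-1}$ on $[t_i,t_{i+1})$, consider
\begin{equation}\label{eq:explicit}
\dot z_0=z_1+a_0(t)+\frac4\beta(\phi-z_0),\qquad\dot z_1=\frac6{\beta^2}(\phi-z_0),
\end{equation}
with a reset whenever the residual reaches $11\eta$. This is~\eqref{eq:obs} with $\kappa=11$, $k_0=4/11$ and $k_1=6/121$. The gains are those of a least-squares line fit with expanding memory~\cite{Morrison}.

\begin{prop}
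Theorem~\ref{thm:iqc}, and Theorems~\ref{thm:window} and~\ref{thm:main} with $r=1$ and $\lambda=0$, hold for~\eqref{eq:explicit}.
\end{prop}
\begin{proof}
Apart from $\kappa\ge3$, the particular gains were used only to exclude a third exit in Lemma~\ref{lem:two}. We verify this directly, scaling so that $\eta=1$. Let a quiet interval contain $t_i$ and $t_{i+1}$. Put $b=\beta(t_i)e_1(t_i)$ and $u=\beta(t_i)/\beta(t)\in(0,1]$. Let $\tilde\nu(\theta)=\nu(\max\{t_i,\,t_{i-1}+\theta\beta(t)\})$. Differentiation shows that, on $[t_i,t_{i+1})$,
\[
e_0=bu(1-u)-\int_0^1(6\theta-2)\tilde\nu\,d\theta,\qquad\beta e_1=bu(3-2u)-\int_0^1(12\theta-6)\tilde\nu\,d\theta .
\]
The integrals have norms at most $5/3$ and $3$. Let $u_*$ be the limit of $u$ as $t\uparrow t_{i+1}$. Since $\|e_0+\nu\|<11$, we have $\|b\|u(1-u)\le41/3$ on $[u_*,1]$. The next value of $b$ is $b^+=(t_{i+1}-t_i)e_1(t_{i+1})$, so
\[
\|b^+\|\le\|b\|u_*(1-u_*)(3-2u_*)+3 .
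\]
If $u_*\ge1/2$, this is at most $82/3+3<32$. If $u_*<1/2$, then $\|b\|\le164/3$. Since $u(1-u)(3-2u)<0.53$ on $[0,1]$, we again get $\|b^+\|<32$. After $t_{i+1}$, the same formula bounds the residual by $32/4+8/3<11$ for the rest of the quiet interval.
\end{proof}

\subsection{Example 2}
Consider $\dot\xi=w$, $\xi(0)=0$ and $\phi=\xi+v$ on $[0,3]$, with $v$ continuous and $|v|\le\delta$. The input is either zero or a unit step $w_\theta=\mathbf 1_{[\theta,3]}$ with unknown $\theta\in[1,2]$. Let $\mathcal E$ be the worst-case error of an estimator in the norm $\|\cdot\|_2$ of $\mathcal L_2[1,2]$. The estimator may be tuned to $\delta$.

\begin{prop}\label{prop:rates}
Fix $k\ge1$. The following hold for all sufficiently small $\delta$, with $K$ absolute.
\begin{enumerate}[(i)]
\item Every estimator has $\mathcal E\ge(\delta/2)^{1/2}$. The observer~\eqref{eq:explicit} with $\eta=2\delta$ has $\mathcal E\le K\delta^{1/2}$.
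\item Suppose that an estimator, causal or not, agrees with a bounded linear operator $\Lambda:\mathcal C[0,3]\to\mathcal L_2[1,2]$ on all $1$-Lipschitz signals with $\phi(0)=0$. Then $\mathcal E\ge\delta^{1/3}/K$.
\item Suppose that, for some $L>0$, a causal estimator has $kL$-Lipschitz output and returns $\dot\phi$ whenever $\phi(0)=\dot\phi(0)=0$ and $|\ddot\phi|\le L$. Then $\mathcal E\ge(\delta/(24k))^{1/4}$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) The states produced by $w_1$ and $w_{1+2\delta}$ differ by at most $2\delta$, so they can give the same measurement. The two inputs are at distance $(2\delta)^{1/2}$. The upper bound follows from Corollary~\ref{cor:bv}.

(ii) Let $\xi_\theta$ be the state produced by $w_\theta$, and put $\varrho_\theta=w_\theta-\Lambda\xi_\theta$. Then $\|\varrho_\theta\|_2\le\mathcal E$. Let $\omega_n=2\pi n$ and $u_n=\mathbf 1_{[1,2]}\sin\omega_nt$, and let $U_n$ be the primitive of $u_n$ vanishing at $0$. By linearity,
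\[
u_n-\Lambda U_n=\int_1^2\omega_n\cos(\omega_n\theta)\varrho_\theta\,d\theta .
\]
Bessel's inequality gives $\sum_{n\ge1}2\omega_n^{-2}\|u_n-\Lambda U_n\|_2^2\le\mathcal E^2$.

We may assume $\mathcal E\le\delta^{1/3}$. Let $n_0=\lceil\delta^{-2/3}\rceil$ and $n_0\le n<2n_0$. The noise $v=\pi n\delta U_n$ is bounded by $\delta$, and it is $1$-Lipschitz for small $\delta$. Taking $w=0$ gives $\|\Lambda U_n\|_2\le\mathcal E/(\pi n\delta)\le1/\pi$. Since $\|u_n\|_2=2^{-1/2}$, we get $\|u_n-\Lambda U_n\|_2\ge1/3$. Summing over these $n$ gives $\mathcal E^2\ge1/(72\pi^2n_0)$.

(iii) For the input $w_1$ without noise, $\hat w(1)=0$, so $\mathcal E^2\ge\frac13\min\{1,1/(kL)\}$. This suffices if $kL\le1$. Otherwise take $w=0$ and $v=\frac\delta2(1-\cos\omega t)$, where $\omega^2=2L/\delta\ge4$. The estimator returns $\dot v$, so $\mathcal E^2\ge\delta L/8$. Multiply the two bounds.
\end{proof}

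Part (ii) is a bounded-noise analog of the limitation of linear estimators in~\cite{DJ}. It covers the BL-SMO followed by any window of half-length at most one. Indeed, from zero initial error the residual of that observer satisfies $\dot e=\dot\phi-L_1e-\rho\,\mathrm{sat}(e/\eta')$, with $L_1\ge0$, $\rho\ge1$ and layer width $\eta'$. When $|\dot\phi|\le1$, the residual stays in the layer, where the observer is linear. Part (iii) covers the integrator output of the super-twisting differentiator~\cite{Levant}, started at zero, with fixed normalized gains and any choice of $L$.

\section{Conclusions}\label{sec:conc}
For globally Lipschitz triangular plants with a known noise bound, a causal observer of fixed order attains the best combination of error and chattering for every input in $\mathcal L_{1+1/r}$, up to a constant factor and explicit additive terms. The same holds for bounded trajectories of locally Lipschitz, incrementally quadratic plants under the design conditions of~\cite{source}. The observer uses the time between exits from the boundary layer to find the right gain. For chains of integrators, the exponent $1+1/r$ is the only one for which such a guarantee exists.

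The constants have not been optimized, and the estimate is not exact when the noise happens to vanish. Sampled implementations and plants with unequal relative degrees are not treated here.

\appendix
\section{Two Real-Variable Lemmas}
\subsection{Proof of Lemma~\ref{lem:landau}}
By scaling, assume $b=Y=1$. Put
\[
m_j=\max\|e_j\|,\qquad S_j=1+\sum_{i\le j}m_i,\qquad S=S_r .
\]
For $j<r$ we have $\|\dot e_j-e_{j+1}\|\le BS_j$ and $\|\dot e_{j+1}\|\le(B+1)S$. Integrate $\dot e_j$ over a subinterval of length $\sigma\in(0,1]$ that contains a maximum point of $\|e_{j+1}\|$. This gives
\[
\sigma m_{j+1}\le2m_j+\sigma BS_j+\sigma^2(B+1)S,
\]
and hence $S_{j+1}\le(B+3)S_j/\sigma+(B+1)\sigma S$. The choice $\sigma=(S_j/S)^{1/2}$ yields
\[
S_j/S\ge(2B+4)^{-2}(S_{j+1}/S)^2 .
\]
Starting from $S_r/S=1$ and descending in $j$, we obtain $S_0/S\ge1/K$. Since $S_0\le2$, the lemma follows.\qed

\subsection{Proof of Lemma~\ref{lem:measure}}
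Call a dyadic interval $Q=(i2^n,(i+1)2^n]$, with $i,n\in\mathbb Z$, \emph{heavy} if $|Q|^r\mu(Q)>\sigma/2$. Suppose that $h_\mu(t)<\infty$, and let $b$ be the power of two with $h_\mu(t)<b\le2h_\mu(t)$. Then $b^r\mu((t-b,t])>\sigma$. So the dyadic interval of length $b$ that contains $t$ is heavy, or its left neighbor is. It follows that
\[
h_\mu(t)^{-r-1}\le2^{r+1}\sum_{Q\text{ heavy}}|Q|^{-r-1}\mathbf 1_{Q\cup(Q+|Q|)}(t),
\qquad
\int_\R h_\mu^{-r-1}\le2^{r+2}\sum_{Q\text{ heavy}}|Q|^{-r}.
\]
Because $\mu$ is finite, the lengths of heavy intervals are bounded below. Each heavy interval therefore contains a minimal one, and distinct minimal ones are disjoint. If $Q_0$ is minimal, the sum of $|Q|^{-r}$ over all dyadic $Q\supseteq Q_0$ is at most $2|Q_0|^{-r}\le4\mu(Q_0)/\sigma$. Summing over the minimal intervals gives $\sum_{Q\text{ heavy}}|Q|^{-r}\le4\mu(\R)/\sigma$, which proves the lemma.\qed

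\end{document}
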